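# Sharp Worst-Case Convergence Analysis of the NSOR Method for Generalised Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ma gave sufficient conditions for their NSOR method to converge when the (2,2) block is zero or a particular multiple of the preconditioner. Here this block may be any symmetric positive semidefinite matrix. For the class of all real problems, of unrestricted order, that obey prescribed spectral bounds, we find the exact worst-case spectral radius and a necessary and sufficient condition for convergence. We also determine the leading term of the best worst-case rate as the lower spectral bound of the diagonally scaled (1,1) block tends to zero, the other bounds being fixed.

**AMS subject classifications**: 65F10, 65F50, 15A60

**Key words**: Generalised saddle point problem, NSOR method, numerical range, convergence region, optimal parameters.

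## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix} A & B \\ -B^T & C \end{pmatrix} \begin{pmatrix} x \\ y \end{pmatrix} = \begin{pmatrix} b \\ -q \end{pmatrix}, \tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has rank $n<m$, and $C\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Mixed finite elements, incompressible flow and constrained least squares all lead to such systems, with $C$ typically representing stabilisation or regularisation [3].

Stationary solvers for (1.1) include inexact Uzawa methods [4, 7, 18] and SOR-type methods [1, 2, 6, 8, 16]. Notay [13] and Chen & Wu [5] obtained norm estimates that allow $C\ne0$, provided $A$ is approximated by a symmetric matrix. A single forward SOR sweep is an inexpensive but nonsymmetric approximation. Zhang & Shang [17] used it for $C=0$, and Yun [15] studied variants. Huang & Ma [11] formulated the corresponding NSOR method for (1.1), with relaxation parameters $\omega,\tau$ and a symmetric positive definite preconditioner $Q$. In terms of the bounds introduced in (2.2) below, their main result [11, Theorem 3.3] gives convergence for $0<\omega<2$ in the two cases

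$$C=0,\quad 0<\tau<\frac{2\beta_1^2(2-\omega)}{\omega\gamma_2(\beta_2^2+4\ell^2)};\qquad\qquad C=\frac1\tau Q,\quad \omega<\frac{2}{1+\tau\gamma_2}. \tag{1.2}$$

However, (1.2) does not cover a general pair $(C,Q)$. It gives neither a necessary condition nor a rate, and the choice of optimal parameters was left open in [11]. We address these questions for the class $\mathscr P$ of all problems, of any order, satisfying (2.2).

- Theorem 3.1 identifies the supremum of the spectral radius over $\mathscr P$ with the largest root modulus in an explicit compact family of cubics.
- Theorem 3.2 gives a necessary and sufficient condition on $(\omega,\tau)$ for convergence throughout $\mathscr P$. No proportionality between $C$ and $Q$ is assumed, and both cases of (1.2) follow.
- Theorems 4.1 and 4.2 give the leading term of the best worst-case rate as $\beta_1\to0$ with the other bounds fixed. It has order $\beta_1^{3/2}$ if $C$ may be singular, and order $\beta_1$ if $C$ is uniformly positive definite relative to $Q$.

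These are worst-case statements, and an individual problem may behave better. To our knowledge, the necessity and the rates are new even for $C=0$.

Reducing the eigenvalue problem to a scalar quadratic is a standard device [1, 2, 11, 16]. The main difficulty is the converse, since the extreme cases must be approached by true SOR splittings of real matrices. For this we use the fact that Hermitian operators can be norm limits of nilpotent ones [10], in a concrete form based on Kahan's triangular matrix [12]. Oswald [14] earlier used the related growth of triangular truncation to construct slowly convergent examples for classical SOR.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X^*$, $\rho(X)$ and $W(X)=\{x^*Xx:\|x\|=1\}$ for the conjugate transpose, spectral radius and numerical range of $X$. Inequalities between Hermitian matrices refer to the semidefinite order, $e_1=(1,0)^T$, and $f\sim g$ means $f/g\to1$.

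Section 2 recalls the method and proves three lemmas. Convergence is analysed in Section 3 and the parameters are optimised in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2. The NSOR Method

Write $A=D-L-L^T$ with $D$ diagonal and $L$ strictly lower triangular.

**The NSOR method** [11]. For nonzero real $\omega,\tau$ and starting vectors $x^0,y^0$, set

$$\begin{cases} x^{k+1}=x^k+\omega(D-\omega L)^{-1}(b-Ax^k-By^k),\\ y^{k+1}=y^k+\tau Q^{-1}(B^Tx^{k+1}-Cy^k-q).\end{cases}\tag{2.1}$$

We denote the iteration matrix by $\mathscr H(\omega,\tau)$, and convergence means $\rho(\mathscr H(\omega,\tau))<1$. Fix numbers

$$0<\beta_1<1<\beta_2,\qquad \ell>0,\qquad 0<\gamma_1<\gamma_2,\qquad 0\le\delta_1\le\delta_2 .$$

Let $\mathscr P$ consist of all real problems $(A,B,C,Q)$, with any $m>n\ge1$, such that

$$\begin{gathered}\beta_1D\le A\le\beta_2D,\qquad \|D^{-1/2}(L-L^T)D^{-1/2}\|\le2\ell,\\ \gamma_1Q\le B^TD^{-1}B\le\gamma_2Q,\qquad \delta_1Q\le C\le\delta_2Q.\end{gathered}\tag{2.2}$$

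Every problem (1.1) belongs to such a class. The numbers $\beta_1,\beta_2,\ell,\gamma_2$ correspond to $\beta_{\min},\beta_{\max},\ell_{\max},\gamma_{\max}$ in [11].

Passing to the variables $D^{1/2}x$ and $Q^{1/2}y$ preserves the form of (2.1) and the bounds (2.2). In the proofs we therefore take $D=I$ and $Q=I$. The first line of (2.2) then says that $W(L)$ lies in the rectangle

$$\mathscr R=\Big\{\alpha=\tfrac12(1-\beta-\mathrm i\sigma):\ \beta_1\le\beta\le\beta_2,\ |\sigma|\le2\ell\Big\},$$

which contains $0$ in its interior. The real numbers $\beta,\sigma$ are always tied to $\alpha$ in this way.

Unless otherwise stated, $0<\omega<2$ and $\tau>0$. For $\delta\ge0$ and a square matrix or scalar $X$, put

$$w=\frac{2-\omega}{\omega},\qquad r=\frac2\tau-\delta,\qquad F_X(\lambda)=\frac{\lambda-1+\omega}{\omega}I-\lambda X-X^*,\qquad g_\delta(\lambda)=\frac{\lambda-1}{\tau}+\delta .$$

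By (2.1), the eigenpairs of $\mathscr H(\omega,\tau)$ are the nontrivial solutions of

$$F_L(\lambda)x+By=0,\qquad \frac{\lambda-1}{\tau}y+Cy=\lambda B^Tx. \tag{2.3}$$

For scalars we have

$$2F_\alpha(\lambda)=(\lambda-1)(w+\mathrm i\sigma)+(\lambda+1)\beta,\qquad 2g_\delta(\lambda)=(\lambda-1)r+(\lambda+1)\delta. \tag{2.4}$$

Hence the only zero of $F_\alpha$ is

$$\lambda_\alpha=\frac{w-\beta+\mathrm i\sigma}{w+\beta+\mathrm i\sigma},\qquad\text{and } |\lambda_\alpha|<1\text{ if }\beta>0. \tag{2.5}$$

Now introduce

$$\chi_X(\lambda)=\det\begin{pmatrix}F_X(\lambda)&\sqrt\gamma\,e_1\\-\lambda\sqrt\gamma\,e_1^T&g_\delta(\lambda)\end{pmatrix}=g_\delta(\lambda)\det F_X(\lambda)+\lambda\gamma F_{x_{22}}(\lambda), \tag{2.6}$$

where

$$X=(x_{ij})\in\mathbb C^{2\times2},\qquad W(X)\subset\mathscr R,\qquad\gamma\in[\gamma_1,\gamma_2],\qquad\delta\in[\delta_1,\delta_2].$$

Since $\operatorname{Re}\alpha<1/2<1/\omega$ on $\mathscr R$, the leading coefficient $\tau^{-1}\det(I/\omega-X)$ of this cubic never vanishes. Its roots thus depend continuously on $(X,\gamma,\delta)$, and together they form a compact set $\Sigma$. We define

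$$\varrho(\omega,\tau)=\max_{\lambda\in\Sigma}|\lambda|.$$

The matrix $F_X(1)=I-X-X^*$ is positive definite, so $\chi_X(1)>0$ and $1\notin\Sigma$.

**Lemma 2.1.** *(a) For a problem in $\mathscr P$, all eigenvalues of $\mathscr H(\omega,\tau)$ lie in $\Sigma$.*

*(b) Each $\lambda\in\Sigma$ satisfies*

$$F_\alpha(\lambda)g_\delta(\lambda)+\lambda p=0 \tag{2.7}$$

*for some $\alpha\in\mathscr R$, $\delta\in[\delta_1,\delta_2]$ and $p\in[0,\gamma_2]$. For an eigenvalue as in (a), one can take $\alpha=x^*Lx$, $\delta=\hat y^*C\hat y$ and $p=|x^*B\hat y|^2$ with unit vectors $x,\hat y$.*

*(c) If $\alpha\in\mathscr R$, $\delta\in[\delta_1,\delta_2]$ and $p\in[\gamma_1,\gamma_2]$, then $\Sigma$ contains $\lambda_\alpha$ and both roots of* (2.7).

*Proof.* In (2.3) we have $x\neq0$, because $B$ is injective. Normalise $\|x\|=1$ and write $y=\eta\hat y$ with $\|\hat y\|=1$. Put $\gamma=\|B\hat y\|^2$ and $\delta=\hat y^*C\hat y$. Choose $U\in\mathbb C^{m\times2}$ with orthonormal columns, the first being $B\hat y/\sqrt\gamma$, such that $x=U\tilde x$ for some $\tilde x$. Then $X=U^*LU$ satisfies $W(X)\subset\mathscr R$. Multiplying the equations (2.3) by $U^*$ and $\hat y^*$ gives

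$$F_X(\lambda)\tilde x+\eta\sqrt\gamma\,e_1=0,\qquad g_\delta(\lambda)\eta=\lambda\sqrt\gamma\,\tilde x_1. \tag{2.8}$$

Thus $\chi_X(\lambda)=0$, which proves (a).

For any $\lambda\in\Sigma$, the corresponding system (2.8) has a nontrivial solution. Necessarily $\tilde x\ne0$, so we may take $\|\tilde x\|=1$. Multiplying the first equation by $g_\delta(\lambda)\tilde x^*$ and using the second gives (2.7) with $\alpha=\tilde x^*X\tilde x$ and $p=\gamma|\tilde x_1|^2$. In the situation of (a), these are the stated values. For (c), take $X=\alpha I$ and $\gamma=p$ in (2.6). □

For $\tau\delta<2$, define

$$\kappa=\frac\delta r=\frac{\tau\delta}{2-\tau\delta},\qquad G(\beta,\sigma,\delta)=wr\,\frac{(\beta+w\kappa)^2+\sigma^2\kappa^2}{(\beta+w\kappa)^2+\sigma^2}=wr\left[1-\frac{(1-\kappa^2)\sigma^2}{(\beta+w\kappa)^2+\sigma^2}\right]. \tag{2.9}$$

Dropping $\sigma^2\kappa^2$ from the numerator and using $w\kappa\ge0$, we obtain

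$$G(\beta,\sigma,\delta)\ge\frac{wr\beta^2}{\beta^2+\sigma^2}\qquad(\beta>0). \tag{2.10}$$

The next lemma factorises the classical Schur–Cohn test for (2.7).

**Lemma 2.2.** *Let $\beta,\delta\ge0$, $\beta+\delta>0$, $\tau\delta<2$ and $p,\sigma\in\mathbb R$. The largest root modulus of* (2.7) *is less than, equal to or greater than one according as*

$$(p+\beta\delta)\big(G(\beta,\sigma,\delta)-p\big)$$

*is positive, zero or negative.*

*Proof.* Write (2.7) as $\lambda^2-a\lambda+c=0$, with roots $\lambda_1,\lambda_2$. The coefficient $c=\lambda_\alpha(1-\tau\delta)$ is independent of $p$ and satisfies $|c|<1$, while $a$ is a nonconstant affine function of $p$. Therefore

$$\Delta(p)=(1-|c|^2)^2-|a-\bar ac|^2$$

is a real quadratic polynomial with negative leading coefficient. From $a-\bar ac=\lambda_1(1-|\lambda_2|^2)+\lambda_2(1-|\lambda_1|^2)$ we find

$$\Delta(p)=(1-|\lambda_1|^2)(1-|\lambda_2|^2)\,|1-\lambda_1\bar\lambda_2|^2 .$$

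As $|\lambda_1\lambda_2|<1$, the sign of $\Delta(p)$ is that of $1-\max_j|\lambda_j|$. It remains to show that the distinct numbers $-\beta\delta$ and $G$ are the zeros of $\Delta$.

For $p=-\beta\delta$, one root is $1$. Next put $t=-\sigma/(\beta+w\kappa)$ and $\lambda=(\mathrm it+1)/(\mathrm it-1)$, so that $|\lambda|=1$. By (2.4), the left side of (2.7) multiplied by $4/(\lambda-1)^2$ equals

$$(w+\mathrm i\sigma+\mathrm it\beta)(r+\mathrm it\delta)-(1+t^2)p=wr(1+t^2\kappa^2)-(1+t^2)p .$$

This vanishes for $p=G$. □

**Lemma 2.3** (cf. Refs. [10, 12])**.** *There are real $N\times N$ matrices $T_N$ and $H_N$, $N\ge2$, such that $T_N$ is strictly lower triangular, $H_N$ is symmetric positive semidefinite with $\|H_N\|=1$, and $\|T_N-H_N\|\to0$ as $N\to\infty$.*

*Proof.* Let $J$ be the lower shift matrix and $K=\sum_{j=1}^{N-1}J^j/j$. For $v\in\mathbb C^N$,

$$v^*Kv=\lim_{s\uparrow1}\frac1{2\pi}\int_0^{2\pi}-\log(1-se^{\mathrm i\theta})\Big|\sum_jv_je^{\mathrm ij\theta}\Big|^2d\theta .$$

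Hence $W(K)\subset\{z:\operatorname{Re}z\ge-\log2,\ |\operatorname{Im}z|\le\pi/2\}$. A constant test vector shows that the largest eigenvalue $\nu_N$ of $(K+K^T)/2$ is at least $\sum_{j=1}^{N-1}(1/j-1/N)$, which tends to infinity. Set $T_N=K/\nu_N$, and obtain $H_N$ from $(T_N+T_N^T)/2$ by replacing its negative eigenvalues with zero. Then $\|T_N-H_N\|\le(\pi/2+\log2)/\nu_N$. □

## 3. Convergence Analysis

We first show that Lemma 2.1(a) loses nothing, although $X$ is complex and need not be nilpotent.

**Theorem 3.1.** *Let $0<\omega<2$ and $\tau>0$. Every nonzero point of $\Sigma$ is a limit of eigenvalues of $\mathscr H(\omega,\tau)$ for problems in $\mathscr P$ with $n=2$. Consequently,*

$$\sup_{\mathscr P}\rho(\mathscr H(\omega,\tau))=\varrho(\omega,\tau).$$

*Proof.* By Lemma 2.1(a), only the first assertion needs proof. Let $\lambda_0\ne0$ be a root of (2.6). By continuity of the roots, we are free to make arbitrarily small admissible changes in $X$ and $\gamma$, moving $\lambda_0$ accordingly.

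*Step 1: general position.* The set

$$\mathscr U=\{Y\in\mathbb C^{2\times2}:W(Y)\subset\operatorname{int}\mathscr R\}$$

is open and convex, and contains $0$. Multiplying $X$ by a number slightly less than one, we arrange that $X\in\mathscr U$.

Let $\lambda'$ be the zero of $F_{x_{22}}$. By (2.5), a small change in $\operatorname{Re}x_{22}$ ensures $g_\delta(\lambda')\neq0$. Moreover,

$$\det F_X(\lambda')=-(\lambda'x_{12}+\bar x_{21})(\lambda'x_{21}+\bar x_{12})$$

can be made nonzero by a small change in $x_{12},x_{21}$. Then $g_\delta\det F_X$ and $F_{x_{22}}$ have no common zero, so a given nonzero number is a root of $\chi_X$ for at most one value of $\gamma$. Since $\gamma_1<\gamma_2$, a small change in $\gamma$ moves the nonzero roots off any prescribed finite set. We may thus assume

$$\lambda_0\ne1-\omega,\qquad\det F_X(\lambda_0)\ne0,\qquad\det F_X(\bar\lambda_0)\ne0. \tag{3.1}$$

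*Step 2: a path from $0$ to $X$.* Let $Z_\lambda=\{Y\in\mathscr U:\det F_Y(\lambda)=0\}$. If $F_Y(\lambda)v=0$ with $\|v\|=1$, then $F_{v^*Yv}(\lambda)=0$. Hence $Z_\lambda$ is empty for $|\lambda|\ge1$, by (2.5).

For $|\lambda|<1$, the map $Y\mapsto Y'=\lambda Y+Y^*$ is a real-linear bijection. In the coordinates $Y'$, the set $Z_\lambda$ is defined by the vanishing of a nonzero holomorphic polynomial. Removing the zeros of such a polynomial from a connected open subset of $\mathbb C^4$ leaves a connected open set [9, Chapter I].

Applying this fact twice shows that $\mathscr U\setminus(Z_{\lambda_0}\cup Z_{\bar\lambda_0})$ is open and connected. By (3.1), it contains $0$ and $X$. Join these points by a path in the set, and approximate the path by a Bernstein polynomial, which preserves the endpoints. We obtain $\Phi(h)=\sum_{j=1}^dh^j\Phi_j$ with

$$\Phi(1)=X,\qquad \Phi(h)\in\mathscr U\setminus(Z_{\lambda_0}\cup Z_{\bar\lambda_0})\quad(0\le h\le1). \tag{3.2}$$

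*Step 3: real problems.* For a $j\times l$ matrix $Y=Y_1+\mathrm iY_2$ with $Y_1,Y_2$ real, put

$$Y^{\mathbb R}=\begin{pmatrix}Y_1&-Y_2\\Y_2&Y_1\end{pmatrix},\qquad V_j=\frac1{\sqrt2}\begin{pmatrix}I_j&I_j\\-\mathrm iI_j&\mathrm iI_j\end{pmatrix}.$$

The matrices $V_j$ are unitary, and $V_j^*Y^{\mathbb R}V_l=\operatorname{diag}(Y,\bar Y)$. Take $T_N,H_N$ from Lemma 2.3 and a real unit vector $v_N$ with $H_Nv_N=v_N$. Define

$$L_N=\sum_{j=1}^dT_N^j\otimes\Phi_j^{\mathbb R},\qquad \tilde L_N=\sum_{j=1}^dH_N^j\otimes\Phi_j^{\mathbb R},\qquad B_N=\sqrt\gamma\,v_N\otimes e_1^{\mathbb R}.$$

Then $L_N$ is real and strictly lower triangular, $B_N^TB_N=\gamma I_2$, and $\|L_N-\tilde L_N\|\to0$.

The matrix $\tilde L_N$ is unitarily similar to the direct sum of the blocks $\Phi(h)$ and $\overline{\Phi(h)}$, with $h$ running over the eigenvalues of $H_N$. Thus $W(\tilde L_N)$ lies in a compact subset of $\operatorname{int}\mathscr R$ independent of $N$. It follows that

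$$(I-L_N-L_N^T,\ B_N,\ \delta I_2,\ I_2)\in\mathscr P\qquad\text{for large }N. \tag{3.3}$$

*Step 4: eigenvalues.* We have $F_{\bar Y}(\lambda)=\overline{F_Y(\bar\lambda)}$. By (3.2) and compactness, there is therefore a closed disc about $\lambda_0$ on which $F_{\tilde L_N}(\lambda)^{-1}$ exists and is bounded uniformly in $N$. On this disc $F_{L_N}$ is invertible for large $N$, and $F_{L_N}^{-1}-F_{\tilde L_N}^{-1}\to0$ uniformly.

The subspace $v_N\otimes\mathbb C^4$ reduces $\tilde L_N$, which acts on it as $X^{\mathbb R}$. Hence, uniformly on the disc,

$$\det\big(g_\delta(\lambda)I_2+\lambda B_N^TF_{L_N}(\lambda)^{-1}B_N\big)\longrightarrow\frac{\chi_X(\lambda)}{\det F_X(\lambda)}\cdot\frac{\chi_{\bar X}(\lambda)}{\det F_{\bar X}(\lambda)} .$$

The limit vanishes at $\lambda_0$ but not identically. By Hurwitz's theorem, the functions on the left have zeros tending to $\lambda_0$. By (2.3), these zeros are eigenvalues of $\mathscr H(\omega,\tau)$ for the problems (3.3). □

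We can now describe the convergence region, including its boundary.

**Theorem 3.2.** *Let $\omega,\tau$ be nonzero real numbers. The NSOR method converges for every problem in $\mathscr P$ if and only if $0<\omega<2$, $\tau>0$,*

$$\omega\tau\gamma_2<(2-\omega)(2-\tau\delta_2), \tag{3.4}$$

*and*

$$\gamma_2\le G(\beta_1,2\ell,\delta)\qquad\text{for all }\delta\in[\delta_1,\delta_2]. \tag{3.5}$$

Since $r=2/(\tau(1+\kappa))$, condition (3.5) amounts to checking the cubic inequality

$$\tau\gamma_2(1+\kappa)\big[(\beta_1+w\kappa)^2+4\ell^2\big]\le2w\big[(\beta_1+w\kappa)^2+4\ell^2\kappa^2\big]$$

on the interval $\tau\delta_1/(2-\tau\delta_1)\le\kappa\le\tau\delta_2/(2-\tau\delta_2)$.

*Proof.* Suppose the conditions hold. Let $\lambda$ be an eigenvalue, with $x,\alpha,\delta,p$ as in Lemma 2.1(b). By (3.4), $\tau\delta<2$ and $\gamma_2<wr$. If $p=\delta=0$, then $\lambda\ne1$ forces $\lambda=\lambda_\alpha$, so $|\lambda|<1$. Otherwise $p+\beta\delta>0$, and by Lemma 2.2 it suffices to prove $\gamma_2<G(\beta,\sigma,\delta)$.

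If $\kappa\ge1$, then (2.9) gives $G\ge wr>\gamma_2$. If $\kappa<1$, it gives

$$G(\beta,\sigma,\delta)\ge G(\beta_1,2\ell,\delta)\ge\gamma_2,$$

and the first inequality is strict unless $\beta=\beta_1$ and $|\sigma|=2\ell$. In that case $x$ would give extreme Rayleigh quotients of both $L+L^T$ and $\mathrm i(L-L^T)$, and so be an eigenvector of both. Then $Lx=\alpha x$ with $\alpha\ne0$, which is impossible because $L$ is nilpotent.

Conversely, suppose the method converges throughout $\mathscr P$. For $A=I_2$, $B=\sqrt{\gamma_2}\,e_1$, $C=\delta_2$ and $Q=1$, the eigenvalues are $1-\omega$ and the roots of

$$\psi(\lambda)=(\lambda-1+\omega)(\lambda-1+\tau\delta_2)+\lambda\omega\tau\gamma_2 .$$

Hence $0<\omega<2$, and the necessary conditions $\psi(1)>0$ and $\psi(-1)>0$ give $\tau>0$ and (3.4).

If (3.5) failed at some $\delta$, Lemma 2.2 with $\beta=\beta_1$, $\sigma=2\ell$ and $p=\gamma_2$ would yield a root of (2.7) of modulus greater than one. This root lies in $\Sigma$ by Lemma 2.1(c), so Theorem 3.1 would provide a problem in $\mathscr P$ with $\rho(\mathscr H(\omega,\tau))>1$. □

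**Corollary 3.1.** *Let $0<\omega<2$ and $\tau>0$.*

*(a) If $\delta_2=0$, the method converges throughout $\mathscr P$ if and only if*

$$\tau\le\frac{2\beta_1^2(2-\omega)}{\omega\gamma_2(\beta_1^2+4\ell^2)} .$$

*(b) If $\tau\delta_1\ge1$, it converges throughout $\mathscr P$ if and only if* (3.4) *holds.*

*(c) For any $\delta_1,\delta_2$, it converges throughout $\mathscr P$ if*

$$\tau\left[\delta_2+\frac{\omega\gamma_2}{2-\omega}\Big(1+\frac{4\ell^2}{\beta_1^2}\Big)\right]\le2 .$$

*(d) It converges for all problems satisfying the second line of* (2.2)*, with $A$ an arbitrary symmetric positive definite matrix, if and only if* (3.4) *holds and*

$$\omega\gamma_2(2-\tau\delta_1)\le(2-\omega)\tau\delta_1^2 .$$

*Proof.* Parts (a) and (b) are the cases $\kappa=0$ and $\kappa\ge1$ of Theorem 3.2, and (c) follows from (2.10). In (d), we need (3.4) together with (3.5) for all $\beta_1$ and $\ell$. Now $G(\beta_1,2\ell,\delta)$ is a convex combination of $wr$ and $wr\kappa^2=w\tau\delta^2/(2-\tau\delta)$. The first number exceeds $\gamma_2$ by (3.4). The second increases with $\delta$ and is the limit of $G$ as $\ell\to\infty$. □

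Parts (a) and (b) contain (1.2). Sufficiency in (a), with strict inequality, can also be extracted from the eigenvector-dependent criterion [11, Theorem 3.2]; here we learn that the bound cannot be raised. Part (d) shows that when $\delta_1=0$, no pair $(\omega,\tau)$ works for all $A$.

Lemma 2.2 can also exploit additional structure. With $D=I$, recall that $A$ is an *H-matrix* if $\rho(|L|+|L|^T)<1$, the moduli being entrywise. It is *consistently ordered* if the spectrum of $zL+z^{-1}L^T$ is independent of $z\ne0$.

**Corollary 3.2.** *In* (1.1)*, let $A$ be an H-matrix or consistently ordered, and suppose $B^TA^{-1}B\le\mu Q$ and $C\le\delta_2Q$. The NSOR method converges if*

$$0<\omega<2,\qquad 0<\tau\le\Big(\frac{\delta_2}2+\frac{\omega\mu}{2-\omega}\Big)^{-1}. \tag{3.6}$$

*Proof.* Take an eigenvalue and the quantities in Lemma 2.1(b). For an H-matrix, $2|\alpha|\le|x|^T(|L|+|L|^T)|x|<1$. In the consistently ordered case, a suitable $z$ with $|z|=1$ gives

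$$2|\alpha|=x^*(zL+\bar zL^T)x\le\lambda_{\max}(L+L^T)<1.$$

In either case $\beta^2+\sigma^2<2\beta$. The Cauchy–Schwarz inequality gives $p\le\mu\beta$, and (3.6) gives $wr\ge2\mu$. By (2.10), $G>wr\beta/2\ge p$. Lemma 2.2 now applies, the case $p=\delta=0$ being treated as in Theorem 3.2. □

## 4. Optimal Parameters

By Theorem 3.1, the best convergence factor that can be guaranteed on $\mathscr P$ is

$$\varrho_*=\inf\{\varrho(\omega,\tau):0<\omega<2,\ \tau>0\}.$$

In this section $\varepsilon=\beta_1\to0$, while $\beta_2,\ell,\gamma_1,\gamma_2,\delta_1,\delta_2$ remain fixed. We use two other forms of (2.7). With $z=\lambda-1$, it reads

$$\big((1-\omega\alpha)z+\omega\beta\big)(z+\tau\delta)+(1+z)\omega\tau p=0. \tag{4.1}$$

With $\xi=(\lambda-1)/(\lambda+1)=-u+\mathrm iv$, where $u,v$ are real, it reads

$$\big(\beta+\xi(w+\mathrm i\sigma)\big)(\delta+\xi r)+(1-\xi^2)p=0. \tag{4.2}$$

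Since $1-|\lambda|^2=4u/|1-\xi|^2$, we have

$$1-|\lambda|=2u(1+o(1))\qquad\text{as }\lambda\to1. \tag{4.3}$$

**Theorem 4.1.** *Let $\delta_1=0$ and $\delta_2\geq 0$, and put*

$$d_*=\sqrt{\frac{2\gamma_1\beta_1^3}{27\,\ell^2\beta_2\gamma_2}},\qquad\omega_*=\frac{6d_*}{\beta_1},\qquad\tau_*=\frac{\beta_2d_*}{\gamma_1}.$$

*As $\beta_1\to0$ with the other bounds fixed,*

$$1-\varrho_*\sim1-\varrho(\omega_*,\tau_*)\sim d_* .$$

*Moreover, any parameters with $1-\varrho(\omega,\tau)\sim d_*$ satisfy $\omega\sim\omega_*$ and $\tau\sim\tau_*$.*

*Proof.* Write $\theta=\sqrt{\omega\tau\gamma_2}$. We first take $(\omega,\tau)=(\omega_*,\tau_*)$, for which $\theta=2\varepsilon/(3\ell)$, and prove

$$1-\varrho(\omega_*,\tau_*)\ge(1+o(1))d_*. \tag{4.4}$$

The left side of the inequality in Corollary 3.1(c) tends to $8/9$, so $\varrho\le1$ for small $\varepsilon$. Choose $\lambda\in\Sigma$ of largest modulus. We may assume $1-|\lambda|\le d_*$. Since $\omega,\tau\to0$, equation (4.1) gives $\lambda\to1$. Thus $\xi\to0$ and $0\le2u\le(1+o(1))d_*$.

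Suppose first that $|v|>u$. Divide (4.2) by $\delta+\xi r$ and set $P=p/|\delta+\xi r|^2$. The imaginary and real parts give

$$\begin{aligned}Pr(1+|\xi|^2-2u\kappa)&=w-\sigma u/v,\\ u\big[w+Pr(1-|\xi|^2)\big]&=\beta-\sigma v+P\delta(1-u^2+v^2).\end{aligned}$$

Here $w\sim2/\omega\to\infty$, $r\sim2/\tau$ and $\kappa\to0$, so the first equation shows $Pr\sim w$. As $P\le\gamma_2/(vr)^2$, it follows that $|v|\le(1+o(1))\theta/2$. The right side of the second equation is therefore at least

$$\varepsilon-(1+o(1))\ell\theta=(1/3+o(1))\varepsilon .$$

Hence $2u\ge(1+o(1))\omega\varepsilon/6$, and (4.3) yields (4.4).

Now suppose that $|v|\le u$, so that $|z|\le(\sqrt2+o(1))d_*$. Let $(X,\gamma,\delta)$ be such that $\chi_X(\lambda)=0$, and put $A_X=I-X-X^*$. Then

$$S:=\lambda^{-1}F_X(\lambda)=A_X+E,\qquad E=\frac z\lambda\Big(\frac1\omega I-X-A_X\Big).$$

For small $\varepsilon$ we have $\|E\|\le(\sqrt2/6+o(1))\varepsilon\le\varepsilon/2$. Since $\varepsilon I\le A_X\le\beta_2I$, the matrix $S$ is invertible and $\|S-\frac c2I\|\le\frac c2$ with $c=\beta_2+\varepsilon/2$. Equivalently, $\|Sx\|^2\le c\operatorname{Re}x^*Sx$ for all $x$. Taking $x=S^{-1}e_1$ gives $\operatorname{Re}(S^{-1})_{11}\ge1/c$.

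The equation $\chi_X(\lambda)=0$ says that $z/\tau+\delta+\gamma(S^{-1})_{11}=0$. Consequently $-\operatorname{Re}z\ge\tau\gamma_1/c\sim d_*$. As $1-|\lambda|=-\operatorname{Re}z+O(d_*^2)$, we again obtain (4.4).

For the converse, let $(\omega,\tau)$ be any parameters, depending on $\varepsilon$, with $d:=1-\varrho(\omega,\tau)\ge d_*/2$. Condition (3.5) at $\delta=0$, and the point $\lambda_\alpha\in\Sigma$ with $\beta=\varepsilon$ and $\sigma=0$, give respectively

$$\theta\le\varepsilon/\ell,\qquad d\le2\varepsilon/w. \tag{4.5}$$

Therefore $1/\omega=(w+1)/2=O(\varepsilon^{-1/2})$ and $\tau/\omega=\theta^2/(\gamma_2\omega^2)=O(\varepsilon)$.

In (4.1), take $\alpha=(1-\beta_2)/2$, $p=\gamma_1$, $\delta=0$ and $z=\tau s$. This gives

$$\frac\tau\omega(1-\omega\alpha)s^2+(\beta_2+\tau\gamma_1)s+\gamma_1=0 .$$

One root tends to $-\gamma_1/\beta_2$, so Lemma 2.1(c) implies

$$d\le(1+o(1))\,\tau\gamma_1/\beta_2. \tag{4.6}$$

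In particular $1/\tau=O(\varepsilon^{-3/2})$. Together with the preceding bounds, this shows that $\omega=O(\varepsilon^{1/2})$ and that $\theta/\varepsilon$ stays between two positive constants.

Next take $\alpha=(1-\varepsilon)/2+\mathrm i\ell$, $p=\gamma_2$ and $\delta=0$. Equation (4.1) becomes

$$(1-\omega\alpha)z^2+(\omega\varepsilon+\theta^2)z+\theta^2=0 .$$

Since $(\omega\varepsilon+\theta^2)^2/\theta^2=O(\varepsilon)$, the quadratic formula gives a root

$$z=-\frac{\omega\varepsilon}2-\mathrm i\theta\Big(1+\frac{\omega\alpha}2\Big)+O(\varepsilon^2).$$

By Lemma 2.1(c), $d\le-\operatorname{Re}z$. As $\varepsilon^2=o(d)$, it follows that

$$d\le(1+o(1))\,\omega(\varepsilon-\ell\theta)/2. \tag{4.7}$$

Multiplying (4.6) and (4.7), we arrive at

$$d^2\le(1+o(1))\frac{\gamma_1}{2\beta_2\gamma_2}\,\theta^2(\varepsilon-\ell\theta)\le(1+o(1))d_*^2,$$

because $t^2(1-t)$ attains its maximum $4/27$ on $[0,1]$ only at $t=2/3$. With (4.4), this proves the first assertion.

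If $d\sim d_*$, then $\ell\theta/\varepsilon\to2/3$, and both (4.6) and (4.7) are asymptotic equalities. This gives $\tau\sim\tau_*$ and $\omega\sim\omega_*$. □

When $\delta_1=0$, the estimates (4.5) hold for every pair with $\varrho(\omega,\tau)<1$. For the one-parameter method $\omega=\tau$, they give $1-\varrho=O(\beta_1^2)$. The second parameter thus improves the order of the worst-case rate.

We turn to $\delta_1>0$. For $w>0$, $0<\tau<2/\delta_2$ and $\delta\in[\delta_1,\delta_2]$, let

$$\Theta(w,\tau,\delta)=\min\{wr,\,G(0,2\ell,\delta)\}=wr\min\Big\{1,\ \frac{\kappa^2(w^2+4\ell^2)}{\kappa^2w^2+4\ell^2}\Big\}.$$

By (2.9), $\Theta$ is strictly increasing in $w$, and

$$wr\min\{1,\kappa^2\}\le\Theta(w,\tau,\delta)\le G(\beta,\sigma,\delta)\qquad(\beta\ge0,\ |\sigma|\le2\ell). \tag{4.8}$$

Let $w_0$ be the infimum of those $w>0$ for which some $\tau\in(0,2/\delta_2)$ satisfies $\gamma_2\le\Theta(w,\tau,\delta)$ on $[\delta_1,\delta_2]$. It is finite by (4.8), and does not depend on $\beta_1$.

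**Theorem 4.2.** *Let $\delta_1>0$ and $w_*=\max\{2\ell,w_0\}$. As $\beta_1\to0$ with the other bounds fixed,*

$$1-\varrho_*\sim\frac{2w_*}{w_*^2+4\ell^2}\,\beta_1 .$$

*Proof.* Put $\phi(w)=2w/(w^2+4\ell^2)$. The maximum of $\phi$ on $[w_0,\infty)$ is $\phi(w_*)$. The point $\lambda_\alpha\in\Sigma$ with $\beta=\varepsilon$ and $\sigma=2\ell$ gives $\varrho^2\ge1-2\varepsilon\phi(w)$. Since $\phi$ is bounded, we have, uniformly in the parameters,

$$1-\varrho(\omega,\tau)\le(1+o(1))\,\varepsilon\phi(w). \tag{4.9}$$

Fix $w>w_*$, that is, fix $\omega=2/(1+w)$. By strict monotonicity of $\Theta$, we can fix $\tau$ with $\gamma_2<\Theta(w,\tau,\delta)$ on $[\delta_1,\delta_2]$. Then $\varrho\le1$ by (4.8) and Theorems 3.1 and 3.2, and $\varrho\to1$ by (4.9).

Choose $\lambda\in\Sigma$ of largest modulus, with $\alpha,\delta,p$ as in Lemma 2.1(b). Any limit point of these quantities as $\varepsilon\to0$ solves (2.7) with $|\lambda|=1$, $\beta\ge0$, $\delta>0$ and $0\le p<G$. Lemma 2.2 forces $p=\beta=0$ there. The roots are then $1$ and $1-\tau\delta\in(-1,1)$, so the limiting value of $\lambda$ is $1$. Hence $p\to0$ and $\xi\to0$.

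Dividing (4.2) by $\delta+\xi r$ now gives

$$\xi\,(w+\mathrm i\sigma+o(1))=-(\beta+p/\delta).$$

Since $\beta+p/\delta\ge\varepsilon$ and $|\sigma|\le2\ell$, we obtain $2u\ge(1+o(1))\varepsilon\phi(w)$. Using (4.3) and letting $w\downarrow w_*$, we conclude that $\liminf(1-\varrho_*)/\varepsilon\ge\phi(w_*)$.

Suppose, for contradiction, that along a sequence $\varepsilon\to0$ there are parameters with $1-\varrho(\omega,\tau)\ge c\varepsilon$, where $c>\phi(w_*)$. They satisfy (3.4) and (3.5). By (4.9), we may pass to a subsequence on which $w\to\hat w\in(0,w_0)$ and $\tau\to\hat\tau\in[0,2/\delta_2]$.

If $\hat\tau>0$, taking limits in (3.4) and (3.5) gives $\hat\tau<2/\delta_2$ and $\gamma_2\le\Theta(\hat w,\hat\tau,\delta)$ on $[\delta_1,\delta_2]$. This contradicts $\hat w<w_0$.

If $\hat\tau=0$, consider (4.1) with $\alpha=0$, $p=\gamma_1$ and $\delta=\delta_1$. The product of its roots is $O(\tau)$ and their sum has a nonzero limit, so one root is $O(\tau)$. Lemma 2.1(c) then gives $\varepsilon=O(\tau)$. Since $\kappa=O(\tau)$ and $r=O(1/\tau)$, formula (2.9) yields $G(\varepsilon,2\ell,\delta_1)=O(\tau)\to0$. This contradicts (3.5). □

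## 5. Examples

The values below come from evaluating our formulas; no iterations were run.

**Example 5.1.** Let $\omega=1$, $\beta_1=1/10$, $\ell=\gamma_2=1/2$ and $\delta_1=\delta_2=1$. The method converges throughout $\mathscr P$ for $\tau=0.03$ and for $\tau=1$, by parts (c) and (b) of Corollary 3.1. For $\tau=2/11$, however, $\kappa=1/10$ and $G(\beta_1,2\ell,1)=25/52<\gamma_2$, so it diverges for some problem in $\mathscr P$. The admissible values of $\tau$ therefore need not form an interval.

**Example 5.2** (cf. Ref. [11, Example 4.1])**.** Let $A$ and $C$ be tridiagonal of orders $9n$ and $n$, with diagonal entries $2,3,\dots$ and off-diagonal entries $1$. The nonzero entries of $B$ are $b_{8n+j,j}=j$, and $Q=I$. Neither case of (1.2) applies.

The matrix $A$ is strictly diagonally dominant, hence an H-matrix, and $A\ge\operatorname{diag}(1,1,2,\dots,9n-1)$. Corollary 3.2 thus applies with $\mu=n^2/(9n-1)$ and, by Gershgorin's theorem, $\delta_2=n+2$. Table 1 shows that it covers all the NSOR parameters reported in [11] for this problem.

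Table 1: Parameters from [11] and the bound (3.6).

| $m+n$ | 100 | 400 | 800 | 1200 | 1600 |
|---|---|---|---|---|---|
| $\omega$ | 0.6690 | 0.4271 | 0.0699 | 0.0750 | 0.0212 |
| $\tau$ | 0.1459 | 0.0449 | 0.0240 | 0.0162 | 0.0123 |
| Bound on $\tau$ | 0.15233 | 0.04502 | 0.02420 | 0.01625 | 0.01232 |

## 6. Conclusion

For the class (2.2), with unrestricted order and a general positive semidefinite block $C$, we have found the exact convergence region and the exact worst-case spectral radius of the NSOR method. The best worst-case rate has been obtained to leading order as $\beta_1\to0$, with explicit asymptotically optimal parameters when $\delta_1=0$. The exact minimiser for fixed $\beta_1$, and the sharp region for a prescribed order $m$, are not determined here.

## References

[1] Z.-Z. Bai, B.N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102**, 1-38 (2005).

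[2] Z.-Z. Bai and Z.-Q. Wang, *On parameterized inexact Uzawa methods for generalized saddle point problems*, Linear Algebra Appl. **428**, 2900-2932 (2008).

[3] M. Benzi, G.H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer. **14**, 1-137 (2005).

[4] J.H. Bramble, J.E. Pasciak and A.T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal. **34**, 1072-1092 (1997).

[5] L. Chen and Y. Wu, *Convergence analysis for a class of iterative methods for solving saddle point systems*, arXiv:1710.03409 (2017).

[6] X. Chen, *On preconditioned Uzawa methods and SOR methods for saddle-point problems*, J. Comput. Appl. Math. **100**, 207-224 (1998).

[7] H.C. Elman and G.H. Golub, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal. **31**, 1645-1661 (1994).

[8] G.H. Golub, X. Wu and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT Numer. Math. **41**, 71-85 (2001).

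[9] R.C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, Englewood Cliffs (1965).

[10] D.A. Herrero, *Normal limits of nilpotent operators*, Indiana Univ. Math. J. **23**, 1097-1108 (1974).

[11] N. Huang and C.-F. Ma, *A new GSOR method for generalised saddle point problems*, East Asian J. Appl. Math. **6**, 23-41 (2016).

[12] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc. **39**, 235-241 (1973).

[13] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl. **40**, 122-146 (2019).

[14] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing **52**, 245-255 (1994).

[15] J.H. Yun, *Variants of the Uzawa method for saddle point problem*, Comput. Math. Appl. **65**, 1037-1046 (2013).

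[16] G.-F. Zhang, J.-L. Yang and S.-S. Wang, *On generalized parameterized inexact Uzawa method for a block two-by-two linear system*, J. Comput. Appl. Math. **255**, 193-207 (2014).

[17] J. Zhang and J. Shang, *A class of Uzawa-SOR methods for saddle point problems*, Appl. Math. Comput. **216**, 2163-2168 (2010).

[18] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comput. **71**, 479-505 (2002).
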